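\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Vcal}{\mathcal{V}}
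\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Zcal}{\mathcal{Z}}

\title{The Exact Worst-Case Noise Margin of Heavy-Ball and Gradient
Dynamics on Weakly Convex $\Kcal$-PL Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cui, Jiang and Sontag showed that gradient and heavy-ball dynamics tolerate
sufficiently small noise when the objective has a Lipschitz gradient and
satisfies the class-$\Kcal$ Polyak--\L ojasiewicz ($\Kcal$-PL) condition. This
paper determines how small the noise has to be. Consider heavy-ball dynamics
with learning rate $\eta$ and damping $c$, and coercive $C^2$ objectives, in any
dimension, whose Hessian is at least $-\rho I$ and whose $\Kcal$-PL function
saturates at $\mu_\infty$. The worst-case threshold for noise-to-state
stability, measured in total noise variance, is exactly
$c\eta\mu_\infty^2/\rho$. Below this value, stability holds with no upper bound
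on the Hessian. Above it, we construct a smooth high-dimensional objective with
one critical point, and additive noise with a deterministic time-varying
covariance, for which the objective grows linearly in time from a suitable
initial state, with probability as close to one as desired. For objectives with
an $L$-Lipschitz gradient, the worst-case threshold lies between
$2c\eta\mu_\infty^2/L$ and an absolute multiple of this number. The same
statements hold for gradient dynamics with $c$ replaced by $1$.
\end{abstract}

\section{Introduction}

Gradient methods are usually run with noisy gradients. If the gradient stays
bounded far from the optimum, as in logistic regression, then the force that
opposes the noise is bounded too. It is natural to ask whether there is a noise
level at which the method breaks down, which features of the objective set this
level, and whether momentum changes it.

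Noise-to-state stability (NSS) \cite{DKW01,MC14} is a suitable language for
these questions. Building on their deterministic theory \cite{CJS24}, Cui, Jiang
and Sontag \cite{CJS25} introduced small-covariance NSS (scNSS), in which the
NSS estimate is required only below a noise threshold. They studied objectives
that satisfy the $\Kcal$-PL condition
$\norm{\nabla\Jcal}\ge\mu(\Jcal-\Jcal^*)$, where $\mu$ increases to a limit
$\mu_\infty$ that may be finite. For an $L$-Lipschitz gradient, their generator
bound for gradient dynamics with unit learning rate is dissipative at infinity
when the total noise variance is below $2\mu_\infty^2/L$. For heavy-ball
dynamics with learning rate $\eta$ and damping $c$, the corresponding level is
at most $2c\eta^2\mu_\infty^2/(\eta L+c^2)$. Without a Lipschitz gradient, they
let the learning rate grow and make the damping depend on the Hessian. They give
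no example in which a threshold is needed. Related work concerns the geometry of
generalized PL functions \cite{Son26}, oracle complexity under PL conditions
\cite{YFL23,MKT26}, and the trapping of noisy subgradient iterations by a
nonsmooth function that is not weakly convex \cite{LH26}. We know of no
published determination of the threshold.

In this paper, we show that the threshold is governed by negative curvature.
Over coercive $\Kcal$-PL objectives of all dimensions with
$\nabla^2\Jcal\succeq-\rho I$, the worst-case threshold of the heavy-ball
dynamics is
\begin{align}\label{eq:main}
    c\eta\mu_\infty^2/\rho
\end{align}
for all $c,\eta>0$ (Theorem~\ref{thm:exact}). It has the same value for additive
noise as for state-dependent noise. For the $L$-smooth class of \cite{CJS25}, we
obtain the threshold $2c\eta\mu_\infty^2/L$. This gains a factor of at least
$1+c^2/(\eta L)$, and our examples show that only an absolute factor remains to
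be gained. Gradient dynamics obey the same formulas with $c=1$
(Theorem~\ref{thm:over}). Thus \eqref{eq:main} is also the threshold of the
equation obtained by deleting the acceleration from the heavy-ball equation:
inertia has no effect on it. As a by-product, the Hessian-dependent damping of
\cite[Theorem 4.4]{CJS25} can be replaced by any constant, provided that the
learning rate grows with the curvature (Theorem~\ref{thm:stable}).

The main work is the example with additive noise. Noise in a stiff group of
coordinates can hold another coordinate at rest on a slope, at a variance just
above \eqref{eq:main}. Such a trap is shallow. Additive noise eventually breaks
it, and it cannot be relied on to stop a ball that is already rolling. We
therefore add an ``elevator'' that catches the ball and raises it to the next
trap. The elevator needs much more noise than the trap, so we run many copies of
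the system and operate their elevators one at a time. The extra variance per
copy is then negligible.

Several ingredients are borrowed. The Moreau envelope was used as a Lyapunov
function for weakly convex problems in \cite{DD19}, and with momentum in
\cite{MJ20}; here its parameter is taken to the critical value. The cross term
in our Lyapunov function is of the kind used in \cite{CJS25}. The trap is an
entropic barrier \cite{Zwa92}, and the elevator is a travelling-potential
ratchet \cite{Rei02}. Reducing high-dimensional stochastic dynamics to an
ordinary differential equation for a few statistics is also a known technique
\cite{BGJ22}.

Section 2 collects notation and three elementary facts, and Section 3 defines
the noise margin. Section 4 proves stability below the margin. Section 5
constructs the examples and combines the two bounds. Section 6 revisits the two
applications of \cite{CJS25}, and Section 7 states what remains open.

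\section{Notations and Facts}

\subsection{Notations}

We write $\norm{\cdot}$ for the Euclidean and spectral norms and
$\norm{\cdot}_{\mathrm F}$ for the Frobenius norm. The generator of a diffusion
is denoted by $\Lcal$. A function is \emph{coercive} if its sublevel sets are
compact. The classes $\Kcal$, $\Kcal_\infty$ and $\mathcal{KL}$ have their usual
meanings, and $\Kcal_{[0,d)}$ consists of the continuous, strictly increasing
functions on $[0,d)$ that vanish at zero. For a sequence $Z_n$, put
$\operatorname{av}Z=\limsup_{n\to\infty}n^{-1}\sum_{i<n}Z_i$.

\subsection{Useful Facts}

\begin{lemma}\label{lm:minorant}
Let $g$ be positive and nondecreasing on $(0,\infty)$, and let
$\theta\in(0,\infty)$ satisfy $\theta\le\sup g$. Then some $\alpha\in\Kcal$
satisfies $\alpha\le g$ and $\sup\alpha=\theta$.
\end{lemma}
\begin{proof}
Take $\alpha(h)=(1+h)^{-1}\int_0^h\min\{g(r),\theta\}\,\de r$.
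\end{proof}

\begin{lemma}\label{lm:average}
Let $Z_n,A_n\ge0$ be adapted to a filtration $\Gcal_n$. Suppose that
$\sup_n\E Z_n^2<\infty$ and $\E[Z_{n+1}|\Gcal_n]\le\theta Z_n+A_n$, where
$0\le\theta<1$. Then $\operatorname{av}Z\le\operatorname{av}A/(1-\theta)$ almost
surely.
\end{lemma}
\begin{proof}
The martingale differences $Z_{n+1}-\E[Z_{n+1}|\Gcal_n]$ are bounded in $L^2$,
so their partial sums are $o(n)$ almost surely. Hence
$(1-\theta)\sum_{i=1}^nZ_i\le Z_0+\sum_{i<n}A_i+o(n)$.
\end{proof}

The next fact is the argument of \cite[Theorem 3.6]{MC14}. We include the proof
because our standing assumptions differ.

\begin{lemma}\label{lm:convex}
Let $X$ be a diffusion and let $\Wcal\ge0$ be a coercive function to which
It\^o's formula applies. Suppose that $\Lcal\Wcal\le-a(\Wcal)+\gamma_0$, where
$a\in\Kcal_\infty$ is convex and $C^1$, and $\gamma_0\ge0$. Then $X$ does not
explode, and $\E\Wcal(X(t))\le y(t)+a^{-1}(\gamma_0)$, where $\dot y=-a(y)$ and
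$y(0)=\Wcal(X(0))$.
\end{lemma}
\begin{proof}
The bound $\Lcal\Wcal\le\gamma_0$ excludes explosion. By localization, Fatou's
lemma and Jensen's inequality, $f(t)=\E\Wcal(X(t))$ satisfies
\[
    f(t)\le f(t')+\int_{t'}^t\big(\gamma_0-a(f(r))\big)\de r,\qquad t'\le t.
\]
Put $\bar y=y+a^{-1}(\gamma_0)$. Since $a$ is superadditive,
$\dot{\bar y}\ge\gamma_0-a(\bar y)$. Suppose that $f(t)>\bar y(t)$, and let $t'$
be the supremum of the earlier times at which $f\le\bar y$. The displayed
inequality gives first $f(t')\le\bar y(t')$ and then $f(t)\le\bar y(t)$, a
contradiction.
\end{proof}

\section{Preliminaries of Noise Margins}

\subsection{The Stochastic Dynamics}

We study the heavy-ball dynamics, or underdamped Langevin diffusion,
\begin{align}\label{eq:HB}
    \de z=v\,\de t,\qquad
    \de v=-\eta\nabla\Jcal(z)\,\de t-cv\,\de t+G(z,v)\Sigma(t)\,\de B,
\end{align}
and the gradient dynamics, or overdamped Langevin diffusion,
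\begin{align}\label{eq:GD}
    \de z=-\eta\nabla\Jcal(z)\,\de t+G(z)\Sigma(t)\,\de B.
\end{align}
Here $c,\eta>0$, $B$ is a standard Brownian motion, $G$ is locally Lipschitz,
and $\Sigma$ is deterministic, Borel and locally bounded. The noise is
\emph{additive} if $G=I$. Its \emph{total variance} is
$s=\sup\norm{G\Sigma}_{\mathrm F}^2$, the supremum being over states and times.
Until Section~\ref{sec:over}, all results refer to \eqref{eq:HB}.

\begin{assumption}\label{ass:J}
The objective $\Jcal$ is $C^2$ and coercive on an open set $\Zcal\subset\R^n$,
its minimum is normalized to zero, and $\norm{\nabla\Jcal}\ge\mu(\Jcal)$ for
some $\mu\in\Kcal$.
\end{assumption}

For $\mu_\infty,\rho\in(0,\infty)$ and $L\in(0,\infty]$, let
$\Fcal(\mu_\infty,\rho,L)$ be the class of objectives on $\Zcal=\R^n$, with $n$
arbitrary, that satisfy Assumption~\ref{ass:J} with $\sup\mu\ge\mu_\infty$ and
have $-\rho I\preceq\nabla^2\Jcal\preceq LI$. A coercive $C^2$ function with one
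critical point and $\liminf_{\norm z\to\infty}\norm{\nabla\Jcal(z)}\ge\mu_\infty$
admits such a $\mu$. To see this, apply Lemma~\ref{lm:minorant} to
$g(h)=\inf\{\norm{\nabla\Jcal(z)}:\Jcal(z)\ge h\}$.

\subsection{Notions of Noise Margin}

Put $\Ecal=\Jcal(z)+\norm v^2$ for \eqref{eq:HB}, and $\Ecal=\Jcal(z)$ for
\eqref{eq:GD}.

\begin{definition}[Noise Margin]
The noise margin $s^*(\Jcal)$ is the supremum of the numbers $d\ge0$ with the
following property. For each $p\in(0,1)$, there are $\beta\in\mathcal{KL}$ and
$\gamma\in\Kcal_{[0,d)}$ such that
\begin{align}\label{eq:NSS}
    \Prob\big\{\Ecal(t)\le\beta(\Ecal(0),t)+\gamma(s)\big\}\ge1-p
\end{align}
for all $t\ge0$, all initial states, and all $(G,\Sigma)$ of total variance
$s<d$. The additive margin $s^*_{\rm add}(\Jcal)\ge s^*(\Jcal)$ is defined by
allowing only $G=I$.
\end{definition}

One may replace $\Ecal$ by any continuous, nonnegative, coercive function with
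the same zero set, since two such functions bound each other through
$\Kcal_\infty$-functions. If $\norm G_{\mathrm F}\le K_G$, then
$s\le K_G^2\sup_t\norm{\Sigma(t)\Sigma(t)^\top}$. So \eqref{eq:NSS} gives the
scNSS estimate of \cite{CJS25} with any threshold below $s^*(\Jcal)/K_G^2$.

\begin{lemma}[Scaling]\label{lm:scaling}
Let $\tilde\Jcal\in\Fcal(\tilde\mu,\tilde\rho,\tilde L)$, and let $\tilde z$
solve \eqref{eq:HB} for $\tilde\Jcal$ with learning rate
$\tilde\eta=\eta\rho/\tilde\rho$ and total variance $\tilde s$. Put
$\lambda=\mu_\infty\tilde\rho/(\tilde\mu\rho)$. Then
$\Jcal(z)=\lambda^2(\rho/\tilde\rho)\tilde\Jcal(z/\lambda)$ belongs to
$\Fcal(\mu_\infty,\rho,\tilde L\rho/\tilde\rho)$. The process $\lambda\tilde z$
solves \eqref{eq:HB} for $\Jcal$ with learning rate $\eta$, the same damping,
and total variance $s=\lambda^2\tilde s$. Moreover,
$s\rho/(c\eta\mu_\infty^2)=\tilde s\tilde\rho/(c\tilde\eta\tilde\mu^2)$.
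\end{lemma}
\begin{proof}
Substitute, using
$\eta\nabla\Jcal(\lambda\tilde z)=\lambda\tilde\eta\nabla\tilde\Jcal(\tilde z)$
and $\Sigma=\lambda\tilde\Sigma$.
\end{proof}

\section{Stability below the Margin}

We prove \eqref{eq:NSS} directly from an exponential moment bound. The following
lemma reduces the task to finding one auxiliary function of the position.

\begin{lemma}\label{lm:lyap}
Let $\Pcal\ge0$ be $C^2$ and coercive on $\Zcal$, with the same zero set as
$\Jcal$. Let $\Ucal$ be $C^2$, with $\Ucal=0$ where $\Pcal=0$ and
$\nabla\Ucal\ne0$ elsewhere. Suppose that, for some constants $a_0,\theta>0$,
\[
    \nabla^2\Ucal\preceq I,\quad \norm{\nabla\Ucal}^2\le2\Ucal,\quad
    \ip{\nabla\Ucal}{\nabla\Pcal}\ge a_0\norm{\nabla\Ucal}^2,\quad
    \liminf_{\Pcal\to\infty}\ip{\nabla\Ucal}{\nabla\Pcal}\ge\theta.
\]
Then \eqref{eq:HB}, with $\nabla\Pcal$ in place of $\eta\nabla\Jcal$, has noise
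margin at least $2c\theta$.
\end{lemma}
\begin{proof}
Fix $0<d<2c\theta$, and choose $\delta>0$ with
$(1+\delta)d<2(1-2\delta)c\theta$.

Step 1: we construct a Lyapunov function. Put
\[
    \Vcal=c^2\Ucal+c\ip{\nabla\Ucal}{v}
    +(1+\delta)\big(\Pcal+\tfrac12\norm v^2\big),\qquad
    \Dcal=\ip{\nabla\Ucal}{\nabla\Pcal}+\delta\norm v^2.
\]
We have
$\Vcal\ge\frac12\norm{c\nabla\Ucal+v}^2+\Pcal+\frac\delta2\norm v^2$, so $\Vcal$
is coercive and has the same zero set as $\Ecal$. It\^o's formula applies,
because $\Vcal$ is $C^1$ in $z$ and quadratic in $v$, and $z$ has $C^1$ paths.
The terms in $\ip{\nabla\Ucal}{v}$ and $\ip{\nabla\Pcal}{v}$ cancel, leaving
\begin{align}\label{eq:LV}
\begin{split}
    \Lcal\Vcal&=c\ip{v}{\nabla^2\Ucal\,v}-c\ip{\nabla\Ucal}{\nabla\Pcal}
    -(1+\delta)c\norm v^2+\tfrac{1+\delta}2\norm{G\Sigma}_{\mathrm F}^2\\
    &\le-c\Dcal+\tfrac{1+\delta}2s.
\end{split}
\end{align}
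The function $\Dcal$ is positive where $\Vcal>0$, and
$\liminf_{\Vcal\to\infty}\Dcal\ge\theta$. By Lemma~\ref{lm:minorant},
$\Dcal\ge\alpha(\Vcal)$ for some $\alpha\in\Kcal$ with $\sup\alpha=\theta$. Also
$\norm{\nabla_v\Vcal}^2=\norm{c\nabla\Ucal+(1+\delta)v}^2\le C\Dcal$ for some
constant $C$.

Step 2: we exponentiate. Let $\lambda=2\delta c/(Cd)$ and
$\Wcal=e^{\lambda\Vcal}-1$. For $s<d$,
\[
    \Lcal\Wcal\le\lambda e^{\lambda\Vcal}
    \big(-(1-\delta)c\,\alpha(\Vcal)+\tfrac{1+\delta}2s\big)
    \le-\lambda\delta c\,e^{\lambda\Vcal}\alpha(\Vcal)+\gamma_0(s),
\]
where
\[
    \gamma_0(s)=\lambda s\exp\Big(\lambda\alpha^{-1}
    \Big(\frac{(1+\delta)s}{2(1-2\delta)c}\Big)\Big)
\]
is of class $\Kcal_{[0,d)}$. The negative term has the form
$-(1+\Wcal)g(\Wcal)$ with $g\in\Kcal$. It is therefore at most $-a(\Wcal)$,
where $a(w)=\int_0^wg$. Lemma~\ref{lm:convex} and Markov's inequality give
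\eqref{eq:NSS} with $\Wcal$ in place of $\Ecal$.
\end{proof}

Either one-sided bound on the Hessian now yields a margin.

\begin{theorem}\label{thm:stable}
Let Assumption~\ref{ass:J} hold, and let the damping $c>0$ be constant.
\begin{enumerate}
\item Suppose that $\Zcal=\R^n$, $\nabla^2\Jcal\succeq-\rho I$ with $\rho>0$,
and $\eta$ is constant. Then $s^*(\Jcal)\ge c\eta(\sup\mu)^2/\rho$.
\item Suppose that $\nabla^2\Jcal\preceq L(\Jcal)I$, where $L(\cdot)$ is
positive, nondecreasing and $C^1$. Let the learning rate be $\eta(\Jcal)$, where
$\eta(\cdot)$ is $C^1$ and $\inf\eta>0$. Then
\[
    s^*(\Jcal)\ge2c\liminf_{h\to\infty}\frac{\eta(h)\mu(h)^2}{L(h)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For Statement 1, fix $\Lambda>\rho$. Take $\Pcal=\eta\Jcal$ and the Moreau
envelope
\[
    \Ucal(z)=\min_{z'}\big\{\Jcal(z')/\Lambda+\tfrac12\norm{z-z'}^2\big\}.
\]
The minimization is strongly convex, and its solution $z'$ is a $C^1$ function
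of $z$. We have
\[
    \nabla\Ucal(z)=z-z'=\nabla\Jcal(z')/\Lambda,\qquad
    \nabla^2\Ucal(z)=I-\big(I+\nabla^2\Jcal(z')/\Lambda\big)^{-1}\preceq I.
\]
Thus $\norm{\nabla\Ucal}^2\le2\Ucal\le2\Jcal/\Lambda$, and $\nabla\Ucal$
vanishes only at minimizers of $\Jcal$. The lower bound on the Hessian gives
\begin{align}\label{eq:moreau}
    \ip{\nabla\Jcal(z)}{z-z'}\ge\Jcal(z)-\Jcal(z')-\tfrac\rho2\norm{z-z'}^2
    =\Jcal(z)-\Lambda\Ucal(z)+\tfrac{\Lambda-\rho}2\norm{\nabla\Ucal(z)}^2.
\end{align}
So we may take $a_0=\eta(\Lambda-\rho)/2$. Fix $0<\nu<\sup\mu$, and follow the
unit-speed steepest descent curve from $z$ for a length $\nu/\Lambda$. If
$\Jcal(z)$ is large enough, then $\Jcal$ drops by at least $\nu^2/\Lambda$; we
stop early if this drop is reached sooner. Using the endpoint as a competitor
for $z'$ gives
\[
    \Jcal(z)-\Lambda\Ucal(z)\ge\frac{\nu^2}{\Lambda}
    -\frac\Lambda2\Big(\frac\nu\Lambda\Big)^2=\frac{\nu^2}{2\Lambda}.
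\]
By \eqref{eq:moreau}, Lemma~\ref{lm:lyap} applies with
$\theta=\eta\nu^2/(2\Lambda)$. Let $\Lambda\downarrow\rho$ and
$\nu\uparrow\sup\mu$.

For Statement 2, take $\Pcal=\int_0^{\Jcal}\eta(h)\de h$ and
$\Ucal=\int_0^{\Jcal}\de h/L(h)$. Since $L'\ge0$, we have
$\nabla^2\Ucal\preceq I$. Hence
\[
    \Ucal(z-t\nabla\Ucal(z))\le\Ucal(z)-(t-t^2/2)\norm{\nabla\Ucal(z)}^2
\]
as long as the segment remains in $\Zcal$. For $t\le1$, this inequality keeps
the segment in the compact set $\{\Jcal\le\Jcal(z)\}$. We may therefore put
$t=1$, which gives $\norm{\nabla\Ucal}^2\le2\Ucal$. Finally,
\[
    \ip{\nabla\Ucal}{\nabla\Pcal}=\eta(\Jcal)L(\Jcal)\norm{\nabla\Ucal}^2
    \ge\eta(\Jcal)\mu(\Jcal)^2/L(\Jcal).
\]
Lemma~\ref{lm:lyap} applies with $a_0=L(0)\inf\eta$ and any finite $\theta>0$
that does not exceed the lower limit in the statement.
\end{proof}

\section{Divergence above the Margin}

Throughout this section, $c,\eta>0$ and $\eps\in(0,1)$ are fixed. Let
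$\vartheta$ be a smooth convex function with $\vartheta=0$ on $(-\infty,0]$,
$\vartheta''>0$ on $(0,1)$, and $\vartheta'=1$ on $[1,\infty)$.

\subsection{A Trap Sustained by Noise}

Fix a smooth even function $\phi\ge0$ that equals $x^2/2$ on $[-2,2]$, is
constant for $|x|\ge4$, and satisfies $|\phi'|\le3$ and $\phi''\le1$. Given
$\ell\ge10$, restrict $\phi$ to $[-\ell/2,\ell/2]$ and extend it with period
$\ell$. For parameters $\delta,K>0$, define
\begin{align}\label{eq:H}
    H(x,r)=\frac{r^2}2+\delta\,\vartheta\Big(\frac{Kr-\phi(x)}\delta-1\Big).
\end{align}
The second term vanishes for $r\le\delta/K$, so $H(x,\norm y)$ is smooth on
$\R\times\R^k$. Its Hessian is bounded independently of $k$ and $\ell$.
Differentiation, together with the convexity of $\vartheta$ and of the norm,
gives
\begin{align}\label{eq:Hbounds}
    |\partial_xH|\le\min\Big\{3,\frac3K\partial_rH\Big\},\qquad
    r\le\partial_rH\le r+K,\qquad
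    \nabla^2H\succeq\operatorname{diag}(-1,I).
\end{align}
The last bound holds both in $(x,r)$ and in $(x,y)$.

\begin{lemma}\label{lm:trap}
Let $x_*=1+\eps$. There are $\delta>0$, $K\ge24/\eps$, $r_*>0$ and
$0<\tau\le\frac12+\eps$, depending only on $\eps$, such that $(x_*,r_*)$ is a
strict local minimizer of
\[
    \Psi(x,r)=x+H(x,r)-\tau\log r.
\]
\end{lemma}
\begin{proof}
Let $t_*\in(0,1)$ solve $\vartheta'(t_*)=1/x_*$, and define $r_*$ and $\tau$ by
\[
    Kr_*=x_*^2/2+\delta(1+t_*),\qquad \tau=Kr_*/x_*+r_*^2.
\]
Then $\nabla\Psi(x_*,r_*)=0$. Since $\tau\ge Kr_*/x_*$, the Hessian of $\Psi$ at
this point, evaluated on the vector $(\xi,\zeta/K)$, is at least
\[
    \frac{\vartheta''(t_*)}\delta(\zeta-x_*\xi)^2-\frac{\xi^2}{x_*}
    +\frac{\zeta^2}{x_*Kr_*}.
\]
As $\delta\to0$, the last two terms converge to a form that equals $\xi^2/x_*$
on the line $\zeta=x_*\xi$. Hence the whole form is positive definite for small
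$\delta$. It does not depend on $K$, because $Kr_*$ does not. Finally,
$\tau\to x_*/2$ as $\delta\to0$ and $K\to\infty$.
\end{proof}

Fix these parameters and put
\begin{align}\label{eq:s0}
    s_0=2c\eta\tau\le(1+2\eps)c\eta.
\end{align}

Consider a block $y\in\R^k$, with velocity $w$, on which the potential depends
only through $r=\norm y$. The gradient in this block is $\omega y$ for a scalar
$\omega$. For the potential $H$, we have $\omega=\partial_rH/r$, which is a
smooth function of $(x,r^2)$. Apply the noise $\sqrt{s/k}\,\de B$ to $w$. By
It\^o's formula, the moments $m=(a,b,e)=(\norm y^2,\ip yw,\norm w^2)$ satisfy
\begin{align}\label{eq:moments}
    \dot a=2b,\qquad \dot b=e-\eta\omega a-cb,\qquad
    \dot e=-2\eta\omega b-2ce+s,
\end{align}
up to the martingale terms
\begin{align}\label{eq:mart}
    \sqrt{s/k}\,\ip y{\de B}\ \text{ in }\de b,\qquad
    2\sqrt{s/k}\,\ip w{\de B}\ \text{ in }\de e.
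\end{align}
We first omit these terms. System \eqref{eq:moments} is a $2\times2$ covariance
equation with a nonnegative source. It therefore preserves the cone
$\{a,e\ge0,\ ae\ge b^2\}$, in which all moment vectors below are understood to
lie.

\begin{lemma}\label{lm:free}
Let $U_0$ be a smooth function on $\R$. Consider the system for $X=(x,v,a,b,e)$
formed by \eqref{eq:moments}, with $s=s_0$, $r=\sqrt a$ and
$\omega=\partial_rH/r$, and by
\[
    \dot x=v,\qquad \dot v=-\eta\big(1+\partial_xH(x,r)+U_0'(x)\big)-cv.
\]
\begin{enumerate}
\item If $U_0$ has a local minimum at $x_*$, not necessarily strict, then
$X_*=(x_*,0,r_*^2,0,\eta\tau)$ is a Lyapunov stable equilibrium.
\item Every limit point of a bounded solution has the form
$(x,0,r^2,0,\eta\tau)$, where $(x,r)$ is a critical point of $\Psi+U_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The determinant $\Delta=ae-b^2$ satisfies $\dot\Delta=-2c\Delta+s_0a$. By
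\eqref{eq:moments}, $a$ cannot vanish on an interval, so $\Delta>0$ for $t>0$.
Define the free energy
\begin{align*}
    F&=\eta(x+H+U_0)+\frac{v^2+e}2-\frac{\eta\tau}2\log\Delta\\
     &=\eta(\Psi+U_0)+\frac{v^2}2+\frac e2
       -\frac{\eta\tau}2\log\Big(e-\frac{b^2}a\Big).
\end{align*}
Using $s_0=2c\eta\tau$ and $e=(\Delta+b^2)/a$, we obtain
\[
    \dot F=-c\Big(v^2+e-2\eta\tau+\frac{\eta^2\tau^2a}\Delta\Big)
    =-c\Big(v^2+\frac{b^2}a+\frac{(\Delta-\eta\tau a)^2}{a\Delta}\Big)\le0.
\]
Under the hypothesis of Statement 1, the second expression for $F$ and
Lemma~\ref{lm:trap} show that $X_*$ is a strict local minimizer of $F$. This
proves Statement 1.

Along a bounded solution, the decrease of $F$ keeps $\Delta$ away from zero for
$t\ge1$. By LaSalle's principle, $v=b=0$ and $e=\eta\tau$ on the limit set. This
set is invariant, so $\dot v=\dot b=0$ on it. These two equations say that
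$\nabla(\Psi+U_0)=0$.
\end{proof}

State-dependent noise can realize this deterministic system exactly. This
already shows that \eqref{eq:main} cannot be exceeded in dimension four, with
the noise measured as in \cite{CJS25}.

\begin{theorem}\label{thm:four}
For all $c,\eta,\mu_\infty,\rho>0$ and $\kappa>1$, there are a smooth
$\Jcal\in\Fcal(\mu_\infty,\rho,\infty)$ on $\R^4$, a locally Lipschitz $G$ with
$\norm G_{\mathrm F}\le1$, and a constant $\Sigma$ with
$\norm{\Sigma\Sigma^\top}\le\kappa c\eta\mu_\infty^2/\rho$, such that
\eqref{eq:HB} has solutions along which $\Jcal$ stays equal to arbitrarily large
constants.
\end{theorem}
\begin{proof}
Take $k=3$ and $\ell=10$. Up to an additive constant, let
$\Jcal(x,y)=\varphi(x)+H(x,\norm y)$, where $\varphi(x)=2\vartheta(x)-x$. By
\eqref{eq:Hbounds}, we have $\norm{\nabla\Jcal}\ge\norm y$ and
$|\varphi'|\le(1+\eps)\norm{\nabla\Jcal}$. So $\Jcal$ has one critical point and
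belongs to $\Fcal(1/(1+\eps),1,\infty)$.

Let $\Delta_*=\eta\tau r_*^2$ and $\Sigma=\sqrt{s_0}\,I$. Let the only nonzero
column of $G$ be
\[
    \big(0,\ (y\times w)/\max\{\norm{y\times w},\sqrt{\Delta_*}\}\big).
\]
The noise is orthogonal to $y$ and $w$, so the moments have no martingale part.
For $x>1$, the process $X$ solves the system of Lemma~\ref{lm:free} with $U_0=0$
and with $s_0\min\{1,\Delta/\Delta_*\}$ in place of $s_0$. Every translate of
$X_*$ by a positive number of periods in $x$ is an equilibrium of this system.
Choose $\eps$ with $(1+2\eps)(1+\eps)^2\le\kappa$, and apply \eqref{eq:s0} and
Lemma~\ref{lm:scaling}.
\end{proof}

\subsection{An Elevator between the Traps}

We now turn to additive noise. For $\ell>96/\eps$, choose a smooth, odd,
$\ell$-periodic function $u$ such that
\[
\begin{gathered}
    u(x)=2x\ \text{ on }[0,3],\qquad
    u\ge6\ \text{ on }[3,\ell/2-8/\eps],\\
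    0\le u\le7\ \text{ on }[0,\ell/2],\qquad -\eps\le u'\le2.
\end{gathered}
\]
Put $U(x)=\int_0^xu$ and $U_j(x)=U(x-x_*-j\ell/3)$ for $j=1,2,3$. These
functions are periodic, with values in $[0,4\ell]$. We call the points of
$x_*+j\ell/3+\ell\Z$ the \emph{wells} of $U_j$, and the midpoints between
consecutive wells its \emph{crests}.

A \emph{cell} has coordinates $x\in\R$ and $y=(y_0,\dots,y_3)\in(\R^k)^4$. Its
potential is $x+W(x,y)$, where, with $r_j=\norm{y_j}$,
\begin{align}\label{eq:W}
    W(x,y)=H(x,r_0)+\sum_{j=1}^3\Big(\frac{r_j^2}2+\chi_jU_j(x)\Big),\qquad
    \chi_j=\vartheta'\Big(\frac{r_j}R-1\Big).
\end{align}
Thus $U_j$ is switched off for $r_j\le R$ and fully on for $r_j\ge2R$. We take
$R\ge24/\eps$ large in terms of $\ell$ and $\eps$. Then
$r_j\le\partial_{r_j}W\le r_j+1$ for $j\ge1$. Also, the Hessian of
$\sum_j\chi_jU_j$ with its $(x,x)$ entry removed has norm
$O(1/R+\ell/R^2)\le\eps$. Together with \eqref{eq:Hbounds} and
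$|\chi_jU_j'|\le7r_j/R$, this gives
\begin{align}\label{eq:Wbounds}
    \norm{\nabla_yW}\ge\norm y,\qquad
    |\partial_xW|\le\eps\norm{\nabla_yW},\qquad
    -(1+4\eps)I\preceq\nabla^2W\preceq L_\eps I,
\end{align}
where $L_\eps$ depends only on $\eps$.

No noise acts on the velocity $v$ of $x$. Block $j$ receives the noise
$\sqrt{s_j(t)/k}\,\de B_j$, where the $B_j$ are independent. The input $s_0$ is
the constant \eqref{eq:s0}. Each of $s_1,s_2,s_3$ takes the values $0$ and
\[
    S=18c\eta R^2.
\]
Since $|1+\partial_xW|\le25$, the bound $|v|\le\bar v:=25\eta/c$ is preserved
along every path.

The \emph{moment system} of the cell consists of the equations for $(x,v)$ and
of \eqref{eq:moments} for the moments $m_0,\dots,m_3$ of the four blocks. It is
smooth, periodic in $x$, and independent of $k$. With $K_0=K$ and
$K_1=K_2=K_3=1$, its blocks can be written as
\begin{align}\label{eq:linear}
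    \dot m_j=\mathsf Am_j+(0,0,s_j)^\top+h_j,\qquad
    \norm{h_j}\le3\eta K_j\norm{m_j}^{1/2}.
\end{align}
Here $\mathsf A$ is the matrix of \eqref{eq:moments} for $\omega=1$. It is
Hurwitz, since its eigenvalues are sums of two roots of
$\lambda^2+c\lambda+\eta$.

On the cone, $Q(m)=(\eta+c^2/2)a+cb+e$ is comparable to $\norm m$, and
$Q(\mathsf Am)=-c(\eta a+e)$. By Young's inequality, there are $c_1,C_1>0$,
depending only on $c$ and $\eta$, such that
\begin{align}\label{eq:Q}
    \frac{\de}{\de t}Q(m_j)\le-c_1\big(Q(m_j)-\bar Q_j\big),
\end{align}
where $\bar Q_0=(s_0+C_1K^2)/c_1$ and $\bar Q_j=(S+C_1)/c_1$ for $j\ge1$. Hence
the moment system leaves invariant the set
\[
    \Ccal=\{|v|\le\bar v,\ Q(m_j)\le2\bar Q_j\text{ for }j=0,\dots,3\}.
\]

\begin{lemma}\label{lm:elevator}
One can choose $\ell$, $R$, a time $T_*$, and two piecewise constant programs
for $(s_1,s_2,s_3)$ with the following properties. In each program, at most one
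of the three inputs is nonzero at any time, and all three vanish for $t\ge T_*$.
For the moment system started in $\Ccal$:
\begin{enumerate}
\item If $|x(0)-x_*-q\ell|\le1$ with $q\in\Z$, then both programs give
$|x(t)-x_*-(q+1)\ell|\le\frac12$ for all $t\ge T_*$.
\item For every initial state, at least one of the programs gives
$|x(t)-x_*-q\ell|\le\frac12$ for some $q\in\Z$ and all $t\ge T_*$.
\end{enumerate}
\end{lemma}
\begin{proof}
Step 1: we bound the switching time. On $\Ccal$ and for $j\ge1$, we have
$\norm{m_j}=O(R^2)$ and $\norm{h_j}=O(R)$, with constants that depend only on
$c$ and $\eta$. For constant $s_j$, the equilibrium of the linear part of
\eqref{eq:linear} has $a=s_j/(2c\eta)$, which is $0$ or $9R^2$. By variation of
constants, there is a time $T_0$, depending only on $c$ and $\eta$, with the
following property for all large $R$. Once $s_j$ has been constant for a time
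$T_0$, $a_j$ stays within $R^2$ of this equilibrium value until $s_j$ changes.
Then $\chi_j=0$ if $s_j=0$, and $\chi_j=1$ if $s_j=S$.

Put $D=8/\eps+\bar v/c$. Fix $\ell>6(2D+\bar vT_0)$, and then fix $R$ large
enough for all the requirements above.

Step 2: we describe the motion when only $U_j$ is on. The variable $\xi=x+v/c$
always satisfies
\[
    \dot\xi=-\frac\eta c(1+\partial_xW),\qquad |\dot\xi|\le\bar v,\qquad
    |\xi-x|\le\bar v/c.
\]
Suppose that $\xi$ is at distance at least $D$ from all wells and crests of
$U_j$. Then $|U_j'(x)|\ge6$, whereas $|1+\partial_xH|\le4$. So $\xi$ moves
towards the nearest well at speed at least $2\eta/c$. Put $T_1=c\ell/(4\eta)$.
We conclude that:
\begin{itemize}
\item[($*$)] if at some time $\xi$ is at distance at least $D$ from the crests,
then a time $T_1$ later it is within $D$ of the nearest well, and it stays there
as long as only $U_j$ is on.
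\end{itemize}

Step 3: we define the programs. Each has three consecutive stages, and in stage
$j$ only $s_j$ is on, apart from $s_0$. Stage 1 lasts $T_0+T_1$ in the first
program and $T_0+3T_1$ in the second. Stage 2 lasts $T_0+T_1$. Stage 3 lasts
$T_0+T_1+T_2$, where $T_2$ is chosen in Step 4. Put $T_*=3T_0+5T_1+T_2$.

Read the indices modulo 3. The wells and crests of $U_{j-1}$ are at distance at
least $\ell/6$ from those of $U_j$. During the first $T_0$ time units of a
stage, $\xi$ moves by at most $\bar vT_0$. By the choice of $\ell$ and ($*$), if
$\xi$ begins stage $j$ within $D$ of a well or crest of $U_{j-1}$, then it is
within $D$ of a well of $U_j$ from time $T_0+T_1$ of the stage onwards. If it
began near a well, then the new well lies $\ell/3$ to the right of the old one.

In the situation of Statement 1, $\xi(0)$ is within $D$ of the well $x_*+q\ell$
of $U_3$. Both programs therefore carry $\xi$ to within $D$ of
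$x_*+(q+1)\ell$.

For Statement 2, consider $\xi(T_0+T_1)$, which is the same for both programs.
If it is within $D$ of a crest of $U_1$, use the first program. Otherwise, by
($*$), the second program ends stage 1 within $D$ of a well of $U_1$. In both
cases, stages 2 and 3 bring $\xi$ within $D$ of a well of $U_3$.

Step 4: we place the state in the trap. By periodicity, assume that this last
well is $x_*$. For the remaining time $T_2$ of stage 3, $X=(x,v,m_0)$ solves the
system of Lemma~\ref{lm:free} with $U_0=U_3$. It lies in the compact invariant
set
\[
    \{|\xi-x_*|\le D,\ |v|\le\bar v,\ Q(m_0)\le2\bar Q_0\},
\]
on which $|x-x_*|\le2D$. The function $\Psi+U_3$ has no critical point with
$3\le|x-x_*|\le2D$, since $|U_3'|\ge6$ there. It is strictly convex on
$\{|x-x_*|\le3,\ r>0\}$, by \eqref{eq:Hbounds} and $U_3''=2$. So $(x_*,r_*)$ is
its only critical point in this range. By Lemma~\ref{lm:free}, $X_*$ is stable
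and attracts every point of the compact set. Hence it attracts this set
uniformly.

During the time $T_0$ after stage 3, $\chi_3$ varies in $[0,1]$, while
$\chi_1=\chi_2=0$. Since $U_3'(x_*)=0$, the point $X_*$ is an equilibrium for
every value of $\chi_3$. By Gronwall's inequality, $\norm{X-X_*}$ grows by at
most a fixed factor during this time. Afterwards, $X$ solves the system of
Lemma~\ref{lm:free} with $U_0=0$, for which $X_*$ is again stable. A large
enough $T_2$ therefore ensures that $\norm{X-X_*}\le\frac12$ at all times after
stage 3.
\end{proof}

\subsection{The Cell under Additive Noise}

The time $T_*$ does not depend on how long the trap is held afterwards. This
allows us to operate the elevator as rarely as we wish.

\begin{lemma}\label{lm:cell}
Fix $T\ge T_*$ and $t_0\ge0$. Start the stochastic cell at the origin with zero
velocity, and keep $s_1=s_2=s_3=0$ until $t_0$. On each interval
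$[t_0+nT,t_0+(n+1)T)$, run one of the two programs, chosen by an independent
fair coin. There is a constant $C$, independent of $k$, such that for all large
$k$, almost surely,
\[
    \limsup_{t\to\infty}\Big|\frac{x(t)}t-\frac\ell T\Big|\le\frac C{\sqrt k}.
\]
\end{lemma}
\begin{proof}
Let $t_n=t_0+nT$, and let $\Gcal_n$ be the history up to $t_n$, excluding the
coin tossed at $t_n$. Constants $C$ do not depend on $k$ or $n$.

Step 1: we show that the state is rarely outside $\Ccal$. Let $O_n$ be the
indicator that $(x,v,m_0,\dots,m_3)(t_n)\notin\Ccal$. Put
$Z_j=(Q(m_j)-\bar Q_j)_+$. By \eqref{eq:mart}, \eqref{eq:Q} and It\^o's formula
for functions with a Lipschitz derivative, the drift of $Z_j^2$ is at most
\[
    -2c_1Z_j^2+CQ(m_j)/k\le-c_1Z_j^2+C/k
\]
for large $k$. Hence $\sup_t\E Z_j(t)^2<\infty$ and, by Jensen's inequality,
\[
    \E[Z_j(t_{n+1})|\Gcal_n]\le e^{-c_1T/2}Z_j(t_n)+C/\sqrt k.
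\]
Since $|v|\le\bar v$ always holds, $O_n\le\sum_jZ_j(t_n)/\bar Q_j$.
Lemma~\ref{lm:average} gives $\operatorname{av}O\le C/\sqrt k$.

Step 2: we compare one cycle with the moment system. Suppose that $O_n=0$, and
condition on $\Gcal_n$ and on the coin. Run the moment system from the same
state with the same program, and stop if the two solutions reach distance $1$.
Until then, both lie in the $1$-neighborhood of $\Ccal$. There the vector field
is Lipschitz, and the terms \eqref{eq:mart} have quadratic variation at most
$C/k$ over the cycle. By the inequalities of Doob and Gronwall, the two
solutions stay within distance $\frac12$ on $[t_n,t_{n+1}]$ with probability at
least $1-C/k$.

Step 3: we count the failed cycles. Let $q_n$ be an integer nearest to
$(x(t_n)-x_*)/\ell$. Let $I_n$ be the indicator of $|x(t_n)-x_*-q_n\ell|>1$, and
let $I'_{n+1}$ be the indicator of $q_{n+1}\ne q_n+1$, with $I'_0=0$. Step 2 and
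Lemma~\ref{lm:elevator} give
\[
    \E[I_{n+1}|\Gcal_n]\le\tfrac12I_n+O_n+C/k,\qquad
    \E[I'_{n+1}|\Gcal_n]\le I_n+O_n+C/k.
\]
Two applications of Lemma~\ref{lm:average} yield
$\operatorname{av}I'\le C/\sqrt k$. In every cycle,
$|q_{n+1}-q_n|\le\bar vT/\ell+1$. Therefore $\limsup|q_n/n-1|\le C/\sqrt k$, and
the claim follows from $|v|\le\bar v$.
\end{proof}

\subsection{The Margin of the Underdamped Langevin Diffusion}

We can now assemble the example.

\begin{theorem}\label{thm:diverge}
For every $\kappa>1$, there is $C_\kappa\ge1$ with the following property. Let
$c,\eta,\mu_\infty,\rho>0$ and $p\in(0,1)$. Then there exist
\begin{itemize}
\item a smooth $\Jcal\in\Fcal(\mu_\infty,\rho,C_\kappa\rho)$, in some finite
dimension, with exactly one critical point;
\item a deterministic, diagonal, piecewise constant $\Sigma$ with
$\norm{\Sigma(t)}_{\mathrm F}^2\le\kappa c\eta\mu_\infty^2/\rho$ for all $t$;
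\item an initial state,
\end{itemize}
such that the solution of \eqref{eq:HB} with $G=I$ satisfies
\[
    \Prob\Big\{\liminf_{t\to\infty}\frac{\Jcal(z(t))}t>0\Big\}\ge1-p.
\]
\end{theorem}
\begin{proof}
Step 1: we stagger the elevators. Choose an integer $M\ge S/(\eps c\eta)$ and
put $T=MT_*$. Take $M$ independent cells $(x^i,y^i)$, $0\le i<M$, and run cell
$i$ as in Lemma~\ref{lm:cell} with $t_0=iT_*$. At any time, at most one cell has
an input equal to $S$ in its blocks $1,2,3$. The total variance is therefore at
most
\begin{align}\label{eq:budget}
    Ms_0+S\le(1+3\eps)c\eta M.
\end{align}
Choose $k$ so large that, almost surely,
\begin{align}\label{eq:speed}
    \Big(1-\frac\eps2\Big)\frac{\ell t}T\le x^i(t)\le
    \Big(1+\frac\eps2\Big)\frac{\ell t}T
    \quad\text{for all $i$ and all large $t$.}
\end{align}
The coins are independent of the Brownian motions. By Fubini's theorem, we can
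fix one outcome of all the coins for which \eqref{eq:speed} still holds almost
surely. This defines a deterministic $\Sigma(t)$.

Step 2: we make the potential coercive. From now on, write
$x=(x^0,\dots,x^{M-1})$, $y=(y^0,\dots,y^{M-1})$ and $\mathbf 1=(1,\dots,1)$.
Put
\[
    N(x)=(1-\eps)\sqrt M\norm x-\ip{\mathbf 1}x.
\]
By \eqref{eq:speed}, $N(x(t))<0$ for all large $t$. Hence
$\Prob\{\sup_tN(x(t))<A\}\ge1-p$ for all large $A$. Define, up to an additive
constant,
\[
    \Jcal(x,y)=\Phi(x)+\sum_iW(x^i,y^i),\qquad
    \Phi(x)=\ip{\mathbf 1}x+A\,\vartheta\Big(\frac{N(x)}A-1\Big).
\]
On $\{N<A\}$, this is the sum of the cell potentials. By pathwise uniqueness,
with probability at least $1-p$ the solution for $\Jcal$ coincides for all time
with the process of Step 1. Since $W\ge0$, \eqref{eq:speed} gives the claimed
linear growth.

Step 3: we check the class of $\Jcal$. The function $\Phi$ is smooth and convex.
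Its Hessian has norm $O(M/A)$, because $N(x)\ge A$ implies
$\norm x\ge A/(2\sqrt M)$. Take $A$ so large that this norm is at most $1$. With
$\vartheta'$ evaluated at $N(x)/A-1$,
\[
    \nabla\Phi(x)=(1-\vartheta')\mathbf 1
    +\vartheta'(1-\eps)\sqrt M\,\frac x{\norm x}.
\]
This vanishes only if $x$ is a negative multiple of $\mathbf 1$ and
$\vartheta'=1/(2-\eps)$, which happens at exactly one point. Both $\Phi(x)$ and
$\ip{\nabla\Phi(x)}x=\ip{\mathbf 1}x+\vartheta'N(x)$ are at least
$(1-\eps)\sqrt M\norm x-2A$. Since $\sum_iW(x^i,y^i)\ge\norm y^2/2$, the
objective $\Jcal$ is coercive. By \eqref{eq:Wbounds},
\[
    \norm{\nabla\Jcal}\ge\norm y,\qquad
    \norm{\nabla\Phi}\le\norm{\nabla_x\Jcal}+\eps\norm{\nabla_y\Jcal}
    \le(1+\eps)\norm{\nabla\Jcal}.
\]
So $\Jcal$ has exactly one critical point, and it belongs to
$\Fcal(\tilde\mu,\tilde\rho,L_\eps+1)$ with
\[
    \tilde\mu=\frac{1-\eps}{1+\eps}\sqrt M,\qquad \tilde\rho=1+4\eps.
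\]

Step 4: we rescale. By \eqref{eq:budget}, the total variance divided by
$c\eta\tilde\mu^2/\tilde\rho$ is at most
\[
    (1+3\eps)(1+4\eps)\Big(\frac{1+\eps}{1-\eps}\Big)^2.
\]
Choose $\eps$, depending only on $\kappa$, so that this is at most $\kappa$. The
construction works for every learning rate. Carry it out for the learning rate
$\eta\rho/\tilde\rho$ and apply Lemma~\ref{lm:scaling}. This proves the theorem
with $C_\kappa=L_\eps+1$.
\end{proof}

Combining the two bounds gives the main result.

\begin{theorem}\label{thm:exact}
Let $c,\eta,\mu_\infty,\rho\in(0,\infty)$ and $L\in(0,\infty]$. There is an
absolute constant $C_0$ such that, for \eqref{eq:HB} and with infima over
$\Jcal\in\Fcal(\mu_\infty,\rho,L)$,
\[
    c\eta\mu_\infty^2\max\Big\{\frac1\rho,\frac2L\Big\}
    \le\inf s^*(\Jcal)\le\inf s^*_{\rm add}(\Jcal)
    \le\frac{C_0\,c\eta\mu_\infty^2}{\min\{\rho,L\}}.
\]
For $L=\infty$, and also in the limit $L\to\infty$, both infima equal
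$c\eta\mu_\infty^2/\rho$.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:stable}. A solution along which
$\Jcal\to\infty$ with positive probability violates \eqref{eq:NSS} for small
$p$. So Theorem~\ref{thm:diverge} gives
$\inf s^*_{\rm add}\le\kappa c\eta\mu_\infty^2/\rho$ whenever
$L\ge C_\kappa\rho$. Letting $\kappa\downarrow1$ proves the last assertion. For
the general upper bound, apply Theorem~\ref{thm:diverge} with $\kappa=2$ and
with $\min\{\rho,L\}/C_2$ in place of $\rho$. This gives $C_0=2C_2$.
\end{proof}

The class of \cite[Theorem 4.3]{CJS25} corresponds to $\rho=L$. In particular,
its conclusion under the $\Kcal$-PL condition cannot be strengthened from scNSS
to NSS for any choice of $c$ and $\eta$, even if the noise is additive.

\subsection{The Margin of the Overdamped Langevin Diffusion}\label{sec:over}

\begin{theorem}\label{thm:over}
Statement 1 of Theorem~\ref{thm:stable}, Theorem~\ref{thm:diverge} and
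Theorem~\ref{thm:exact} hold for \eqref{eq:GD} with $c$ replaced by $1$.
\end{theorem}
\begin{proof}
For the lower bounds, let $\Ucal$ be the Moreau envelope or $\Jcal/L$, as in
Theorem~\ref{thm:stable}. Both are coercive and have the same zero set as
$\Jcal$. Take $\Vcal=\Ucal$ and $\Dcal=\eta\ip{\nabla\Ucal}{\nabla\Jcal}$. Then
$\Lcal\Vcal\le-\Dcal+s/2$ and $\norm{\nabla\Vcal}^2\le\Dcal/a_0$. The proof of
Lemma~\ref{lm:lyap} now applies from \eqref{eq:LV} onwards, with $c=1$.

For the example, use the same construction with $c=1$ and delete the velocities.
Each block has the single moment $a=\norm y^2$, which satisfies
\[
    \de a=(-2\eta\omega a+s)\de t+2\sqrt{s/k}\,\ip y{\de B}.
\]
Thus \eqref{eq:linear} and \eqref{eq:Q} hold in scalar form, with
$\mathsf A=-2\eta$ and $Q=a$. In the variables $(x,r)$, the system of
Lemma~\ref{lm:free} becomes the gradient flow of $\eta(\Psi+U_0)$, with $r>0$
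for $t>0$. Both statements of that lemma follow with $F=\Psi+U_0$ and
$X_*=(x_*,r_*^2)$. In Lemma~\ref{lm:elevator}, take $\xi=x$, which satisfies the
same equation and the bound $|\dot x|\le\bar v$. The other steps, including the
scaling, are unchanged.
\end{proof}

\section{Applications}

\subsection{Policy Optimization for Linear Quadratic Regulator}

By \cite[Lemmas 5.1--5.3]{CJS25}, the excess LQR cost satisfies
Assumption~\ref{ass:J} on the set of stabilizing gains, and its Hessian has norm
at most $C(1+\Jcal)^3$. The heavy-ball result \cite[Theorem 5.2]{CJS25} sets the
damping from the norm of the Hessian at the current gain. Statement 2 of
Theorem~\ref{thm:stable} shows that this second-order information is not needed.
For any constant damping, the learning rate $\eta(h)=(1+h)^3$ gives a positive
noise margin, and $\eta(h)=(1+h)^{3+\delta}$ with $\delta>0$ gives an infinite
one. We do not claim that these learning rates are necessary for LQR.

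\subsection{Logistic Regression}

For full-rank, nonseparable data, the logistic loss is convex and coercive and
satisfies the $\Kcal$-PL condition, but not the $\Kcal_\infty$-PL condition
\cite[Section 5.2]{CJS25}. Only scNSS is concluded there. Letting
$\rho\downarrow0$ in Theorems~\ref{thm:stable} and \ref{thm:over} shows that the
noise margin of both diffusions is infinite. So a bounded gradient alone does
not create a threshold; negative curvature is also required.

\section{Conclusions}

Over $\rho$-weakly convex $\Kcal$-PL objectives of all dimensions, the
worst-case noise margin is $c\eta\mu_\infty^2/\rho$ for heavy-ball dynamics and
$\eta\mu_\infty^2/\rho$ for gradient dynamics. Additive noise attains these
values in the limit. For objectives with an $L$-Lipschitz gradient, we
determined the margin up to an absolute factor, and the exact constant remains
open. The additive example uses an anisotropic, time-varying covariance and a
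large dimension, which depends on the parameters. We do not know the exact
additive margin in a fixed dimension or for a constant covariance.

\end{document}
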